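# How Many Product Distributions Does an Attractive Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The M³ sampler of Gotovos, Hassani, Krause and Jegelka draws its proposals from a mixture of product distributions. Any distribution over the subsets of an $n$-element set can be approximated with $2^n$ components. We ask how many are needed when the target is log-supermodular, and show that the worst case is $2^{n-o(n)}$. For any fixed total variation error, it lies between $2^{n-n^{1-c}}$ and $2^{n-\Omega(n^{2/3})}$, where $c>0$ is an absolute constant. For interactions of large order $k$, the saving in the exponent lies between $\Omega(n/k)$ and $n/k^c$. The lower bound holds for arbitrarily weak interactions, and it extends to the combination of M³ with Gibbs sampling: crossing a single bottleneck can require $2^{(1-\epsilon)n}$ components. The upper bounds use semigradients on faces of the cube.

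## 1 INTRODUCTION

Many discrete models have the form $\pi(S)\propto\exp(F(S))$, where $S$ ranges over the subsets of a ground set of size $n$. Local samplers for such models can be trapped by bottlenecks. Gotovos et al. (2018) address this with the M³ chain, a Metropolis chain whose proposal is a fixed mixture of product distributions. They build the components from semigradients of $F$, which exist whenever $F$ is submodular or supermodular. For a low-temperature Curie–Weiss model, they show that two components remove the bottleneck of the Gibbs sampler.

Their general guarantee is much weaker than this example. Their Proposition 1 approximates an arbitrary target using one component for each of the $2^n$ sets, and makes no use of structure. Can this number be reduced substantially for the models that have semigradients?

For log-submodular models a short argument shows that it cannot. The log-supermodular, or attractive, case is less clear. The usual obstruction to a small mixture is a parity constraint, and attractive models cannot impose a general parity constraint. The obvious hard example ties the elements together in pairs, and needs about $2^{n/2}$ components. No argument based on the rank or nonnegative rank of a flattening can do better, because the matrix obtained by splitting the ground set in two has a side of length at most $2^{n/2}$.

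We show that the correct exponent is nevertheless $n-o(n)$. The obstruction is a lack of smoothness. An attractive model can put a corner in the limiting histogram of a family of statistics, and a product distribution can reproduce that corner only if it is nearly deterministic.

**Contributions.** We prove three results.

- There are log-supermodular models whose total variation distance from every mixture of $2^{n-n^{1-c}}$ products tends to one.
- A weak attractive perturbation of a two-component model can leave the Gibbs sampler with a single bottleneck, yet make the combined chain exponentially slow for every mixture of size $2^{(1-\epsilon)n}$.
- Every log-supermodular model can be approximated with $2^{n-\Omega(n^{2/3})}$ components, and with $2^{n-\Omega(n/k)}$ components if its interactions have order $k$.

**Related work.** Montúfar (2013) proved that $2^{n-1}$ products are necessary and sufficient to represent all distributions on $n$ bits exactly. Counting dimensions shows that exact representation of a generic attractive model takes $2^n/(n+1)$ components, but this says nothing about approximation with constant error. Exponential lower bounds for richer circuit models appear in Martens and Medabalimi (2014) and Leland and Choi (2025). For approximating attractive models, we know of no earlier lower bound beyond $2^{n/2}$, and no earlier upper bound with a superpolynomial saving.

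Eldan and Gross (2018) and Austin (2020) decompose measures into components that are close to products in transportation distance. Our examples are already close to the uniform distribution in that distance. The acceptance rate of M³, however, is limited by overlap in total variation. Our lower bounds concern product mixtures and do not imply computational hardness. For example, Liu and Yin (2026) approximate #BIS, a log-supermodular counting problem, in time $\exp(\widetilde O(n^{1/3}))$.

We borrow several techniques. The lower bound uses planting (Achlioptas and Coja-Oghlan, 2008), and a recursion suggested by the sensitivity of normalized ReLU networks (Yang et al., 2019). Our bound on the third eigenvalue follows Koehler et al. (2024). The upper bound uses conditioning on coordinates, as in Austin (2020), conditional influences (Graham and Grimmett, 2006), a comparison of the kind called movability by Broman et al. (2006), and the coupling of Edwards and Sokal (1988).

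## 2 BACKGROUND

Let $V=\{1,\dots,n\}$, and identify subsets of $V$ with binary vectors. For $F:2^V\to\mathbb R$, the *marginal gains* are
$$F(j\mid S)=F(S\cup\{j\})-F(S\setminus\{j\}).$$
The function is supermodular if these are increasing in $S$, and submodular if they are decreasing; monotonicity is always meant in the weak sense. The distribution $\pi\propto e^F$ is then called log-supermodular or log-submodular. A supermodular function has *order* $k$ if it is a sum of supermodular functions that each depend on at most $k$ elements.

We use two standard facts. First, an increasing convex function of an increasing supermodular function is increasing and supermodular (Topkis, 1998). Second, under a log-supermodular distribution, increasing functions are nonnegatively correlated (Fortuin et al., 1971). Log-supermodularity is preserved by conditioning on coordinates and by adding a modular function to $F$.

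We write $t_+=\max(t,0)$, and $h$ for the binary entropy in bits.

**Product mixtures.** A product distribution $\mu$ is specified by its marginals $\mu_j\in[0,1]$. A *mixture of size* $r$ is a convex combination of $r$ product distributions. Allowing marginals equal to 0 or 1 strengthens our lower bounds, and changes the error in our upper bounds by an arbitrarily small amount. We define
$$r_\eta(\pi)=\min\{r: d_{\rm TV}(\pi,q)\le\eta\text{ for some mixture }q\text{ of size }r\}.$$
The *spread* $v(\mu)$ is the average of $2\mu_j(1-\mu_j)$ over the ground set. It is the expected fraction of coordinates on which two independent samples from $\mu$ differ.

**Samplers.** The Gibbs sampler $P^{\rm G}$ resamples a uniformly chosen coordinate from its conditional distribution. The M³ chain with proposal mixture $q$ satisfies
$$\pi(S)P^{\rm M}(S,R)=\min\{\pi(S)q(R),\ \pi(R)q(S)\},\qquad R\ne S. \tag{1}$$
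The combined chain is $P^{\rm C}=\alpha P^{\rm G}+(1-\alpha)P^{\rm M}$.

**Mixing.** Let $t_{\rm mix}$ be the worst-case time for a chain $P$ to come within total variation distance $1/4$ of $\pi$. For any family of sets $\Omega_0$ with $0<\pi(\Omega_0)\le1/2$, Theorem 7.3 of Levin et al. (2009) gives
$$t_{\rm mix}\ge\frac{\pi(\Omega_0)}{4\sum_{S\in\Omega_0,\,R\notin\Omega_0}\pi(S)P(S,R)}. \tag{2}$$

## 3 THE SIZE OF THE MIXTURE

We begin with the log-submodular case. Complete proofs of all statements are in the appendix.

**Proposition 1.** *For every $n$ and $\eta>0$, some log-submodular $\pi$ has $r_\eta(\pi)\ge(1-4\eta)\binom n{\lfloor n/2\rfloor}$.*

For $\eta<1/4$, submodularity therefore saves at most a factor $O(\sqrt n)$ in the worst case. The example concentrates on the sets of one size. Attractive models require a different construction.

### 3.1 A WEAKLY INTERACTING HARD MODEL

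We use functions of the form
$$F_0=\sum_{e=1}^m(H_e)_+,$$
where each $H_e$ is a standardized sum of copies of an increasing supermodular function $g$, placed on random coordinates. Under the uniform distribution, each $H_e$ is approximately Gaussian. Under $\pi_0\propto e^{F_0}$, the histogram of $H_1,\dots,H_m$ approaches a density proportional to $\exp(t_+-t^2/2)$, which has a corner at zero.

Under a product distribution, a typical $H_e$ is a sum of small independent terms. Unless its variance is small, its distribution is too smooth to account for the corner. A useful mixture component must therefore suppress the variance of many statistics at once.

The number $m$ must meet two requirements. It must be small enough that $F_0$ does not push the samples away from density $1/2$. It must also be large enough that no product distribution of appreciable spread can suppress many of the variances. The next lemma supplies a function $g$ for which both are possible.

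Call $(X,X')$ a *$v$-noisy pair* if $X$ is uniform and $X'$ is obtained by flipping each bit independently with probability $v$.

**Lemma 1.** *There is a constant $C$ such that, for every large integer $\ell$, there is an increasing supermodular $g:\{0,1\}^d\to[0,1]$, with $2^\ell\le d\le2^{C\ell}$, that has the following property. Put*
$$\sigma^2=\operatorname{Var}g(X),\qquad p=\mathbb P[g(X)>0],\qquad \tau=\max_{2^{-\ell}\le v\le1/2}\mathbb P[g(X)g(X')>0],$$
*where $(X,X')$ is a $v$-noisy pair. Then $\sigma\ge d^{-C}$ and $p^2\tau\le\sigma^6/d^4$.*

In words, $g$ is rarely positive, and a small amount of noise almost always returns it to zero. From $g$ we obtain a single block that resists approximation.

**Lemma 2.** *There are constants $c_0,C>0$ such that, for every small $\delta>0$, there are a supermodular $F_0$ on $N\le\delta^{-C}$ elements and a family of sets $\mathcal A$ satisfying:*

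1. *All marginal gains of $F_0$ lie in $[0,\delta]$.*
2. *The distribution $\pi_0\propto e^{F_0}$ has $\pi_0(\mathcal A)\ge1-\delta^2$.*
3. *Every product distribution $\mu$ with $v(\mu)\ge\delta$ has $\mu(\mathcal A)\le1-c_0$.*

Independent copies of this block give the main lower bound.

**Theorem 1.** *There are constants $\epsilon_0,C>0$ such that the following holds for all $0<\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-C}$. There is a supermodular $F$ on $n$ elements, of order at most $\epsilon^{-C}$ and with marginal gains in $[0,\epsilon^2]$, such that $\pi\propto e^F$ satisfies*
$$d_{\rm TV}(\pi,q)\ge1-\exp(-\epsilon^Cn)$$
*for every mixture $q$ of size at most $2^{(1-\epsilon)n}$.*

The proof separates the components into two kinds. A component with appreciable spread falls outside $\mathcal A$ in too many blocks. Any other component is concentrated on a small Hamming ball, and $2^{(1-\epsilon)n}$ such balls carry almost none of the mass of $\pi$.

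The bound on the marginal gains means that each element, given all the others, is present with probability between $1/2$ and $1/2+\epsilon^2/4$.

### 3.2 EXAMPLE: A SINGLE BOTTLENECK

The combined chain does not need $q$ to approximate $\pi$ closely. It only needs enough accepted moves to cross the bottlenecks of the Gibbs sampler. One might therefore hope that few bottlenecks imply a small sufficient mixture. This fails even when there is only one.

**Theorem 2.** *For every small $\epsilon>0$ there is $c>0$ such that, for all large $n$, there are supermodular functions $F^\circ$ and $F$ on $n$ elements satisfying:*

1. *The distribution proportional to $e^{F^\circ}$ is a mixture of two products, and the marginal gains of $F-F^\circ$ lie in $[0,\epsilon]$.*
2. *The third largest eigenvalue of the Gibbs sampler for $\pi\propto e^F$ is at most $1-c/n$.*
3. *For every $\alpha\in[0,1]$ and every proposal mixture of size at most $2^{(1-\epsilon)n}$, the combined chain for $\pi$ has $t_{\rm mix}\ge e^{cn}$.*

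The example places a two-phase model next to the model of Theorem 1. The second factor causes almost every global proposal to be rejected, however the mixture was constructed. The theorem concerns state-independent proposals on the whole ground set, as in M³. It does not cover proposals that update only a chosen block.

## 4 CONSTRUCTING A SMALLER MIXTURE

Although supermodularity does not change the leading exponent, it always saves a superpolynomial factor. To show this, we cover most of the probability with faces on which $F$ is almost modular. A *face* is a family $\mathcal C=\{A\cup R:R\subseteq L\}$ with $A\cap L=\emptyset$, and we call $L=L(\mathcal C)$ its free set.

Let
$$Q_j(S)=\frac1{1+e^{-F(j\mid S)}}$$
be the conditional probability that $j$ is present. It is increasing in $S$ and does not depend on coordinate $j$.

Algorithm 1 reveals coordinates of a sample $X\sim\pi$ one at a time. Its subroutine BALANCE repeatedly reveals the least unrevealed element whose marginal, conditioned on everything revealed so far, lies outside $[1/4,3/4]$. It stops when no such element remains. The algorithm uses exact marginals and serves only to prove existence.

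> **Algorithm 1: Partition into faces** (parameters $\gamma,\delta$)
>
> 1. Give each $j$ an independent uniform sign $\xi_j$ and an independent coin with heads probability $\gamma$. Reveal all $j$ with $\xi_j=-1$.
> 2. Run BALANCE. Let $U$ be the set of unrevealed elements.
> 3. Let $B$ consist of the elements of $U$ whose coins show heads. Reveal $U\setminus B$.
> 4. Reveal every $j\in B$ with $Q_j(X\cup B)-Q_j(X\setminus B)>\delta$.
> 5. Run BALANCE. Return the face of sets consistent with the revealed values.

The test in step 4 depends only on values that have already been revealed. For fixed signs and coins, the algorithm is therefore a decision tree, and its leaves partition $2^V$.

**Lemma 3.** *Let $\pi$ be log-supermodular, $0<\eta<1$, $0<\delta\le1/8$, and $\gamma=\eta\delta/256$. If $\gamma n\ge153/\eta$, there are disjoint faces of total probability at least $1-3\eta$ such that:*

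1. *Each face has $|L|\le2\gamma n$.*
2. *On each face, every $Q_j$ with $j\in L$ lies in $[1/8,7/8]$ and varies by at most $\delta$.*
3. *$\sum_{\mathcal C}2^{|L(\mathcal C)|/2}\le\eta^{-2}\,2^{n-\gamma n/88}$.*

The main point is that step 4 reveals few elements. After step 1, the size of $X$ responds only weakly to an external field. Supermodularity lets us compare adding all of $B$ with applying a field of strength $O(\gamma)$.

On each face we then use the subgradient $R\mapsto\sum_{j\in R}F(j\mid A)$ at its bottom set $A$.

**Theorem 3.** *For every $\eta\in(0,1)$ there are $c_\eta,C_\eta>0$ such that every log-supermodular $\pi$ on $n$ elements satisfies*
$$r_\eta(\pi)\le C_\eta\,2^{\,n-c_\eta n^{2/3}}.$$
*If $F$ has order $k$, then also $r_\eta(\pi)\le C_\eta\,2^{\,n-c_\eta n/k}$.*

Taking $\epsilon=k^{-1/(2C)}$ in Theorem 1 gives distance at least $1-e^{-\sqrt n}$ for all sufficiently large $k\le n$. Together with Theorem 3, this answers our question.

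**Corollary 1.** *There are absolute constants $c,k_0>0$ with the following property. Fix $\eta\in(0,1)$, and let $R(n,k)$ be the largest value of $r_\eta$ among log-supermodular models of order $k$ on $n$ elements. For large $n$ and $k_0\le k\le n$,*
$$\Omega_\eta\!\left(\max\{n/k,\ n^{2/3}\}\right)\le n-\log_2R(n,k)\le n/k^c.$$

The case $k=n$ covers all log-supermodular models.

## 5 CONCLUSION

Attractive models need $2^{n-o(n)}$ product components in the worst case. Neither weak interactions nor a single bottleneck guarantees that a small mixture will help the Gibbs sampler. Attraction does always save a factor $2^{\Omega(n^{2/3})}$, which separates it from log-submodularity.

Our bounds on the second-order term do not match. The saving in the exponent lies between $n^{2/3}$ and $n^{1-c}$, and our constant $c$ is very small. We also leave open whether $2^{n/2}$ components suffice for pairwise attractive models.

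## A Proof of Proposition 1

Let $u$ be uniform on the layer of sets of size $\lfloor n/2\rfloor$. The function $F(S)=-\lambda\big||S|-\lfloor n/2\rfloor\big|$ is submodular, and for large $\lambda$ its distribution $\pi$ is within $\eta/3$ of $u$.

A product distribution $\mu$ with mode $S_\mu$ satisfies
$$\big|\mathbb E_\mu(-1)^{|S|}\big|=\prod_j|1-2\mu_j|\le\prod_j\max(\mu_j,1-\mu_j)=\mu(S_\mu).$$
It therefore puts mass at least $(1-\mu(S_\mu))/2$ outside the layer.

Suppose that $d_{\rm TV}(\pi,q)\le\eta$. Then $q$ has mass at most $4\eta/3$ outside the layer. The modes of its components thus have total $q$-mass at least $1-8\eta/3$, and total $u$-mass at least $1-4\eta$. ∎

## B Lower Bounds

All implicit constants in Sections B.1–B.3 are absolute.

### B.1 Proof of Lemma 1

We first construct a supermodular function that loses a constant amount of correlation under very small noise.

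**Lemma B1.** *There are constants $\theta,\kappa\in(0,1)$ and an integer $M\ge2$ such that, for every $\ell\ge0$, some increasing supermodular $G_\ell$ on $M^\ell$ bits satisfies, under the uniform distribution,*
$$\mathbb EG_\ell=0,\qquad \mathbb EG_\ell^2=1,\qquad -1\le G_\ell\le M^\ell,\qquad \mathbb Ee^{\theta|G_\ell|}\le10. \tag{3}$$
*Moreover, for a $v$-noisy pair with $v\le1/2$,*
$$D_\ell(v):=\mathbb E\big(G_\ell(X)-G_\ell(X')\big)^2\ge\min(\kappa,2^\ell v).$$

*Proof.* Let $\Gamma$ be standard normal, and put
$$p_0=\mathbb P[\Gamma>10],\qquad s^2=\operatorname{Var}(\Gamma-10)_+,\qquad \theta=s/2.$$
Since $\mathbb P[\Gamma>10+t]\le p_0e^{-10t}$ for $t\ge0$, we have $s^2\le p_0/50$.

Set $G_0(x)=2x-1$. Given $G_\ell$, take $M$ disjoint blocks $x^1,\dots,x^M$ and define
$$Y=\frac1{\sqrt M}\sum_{t=1}^MG_\ell(x^t),\qquad f=(Y-10)_+,\qquad G_{\ell+1}=\frac{f-\mathbb Ef}{\sqrt{\operatorname{Var}f}}.$$
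These functions are increasing and supermodular.

**Bounding the moments.** Clearly (3) holds for $\ell=0$. Assume it for $\ell$. As $M\to\infty$, Taylor expansion gives $\mathbb Ee^Y\to e^{1/2}$, and the Berry–Esseen theorem gives $Y\to\Gamma$ in Kolmogorov distance. Both limits are uniform over all laws with mean zero, variance one and the exponential moment bound in (3). The first two moments of $f$ therefore converge uniformly as well.

Hence, for every large $M\ge\theta^{-2}$, independently of $\ell$,
$$\mathbb Ee^Y\le2,\qquad \mathbb P[f>0]\le\tfrac12,\qquad \theta^2\le\operatorname{Var}f\le2s^2.$$
Cauchy–Schwarz gives $(\mathbb Ef)^2\le\frac12\mathbb Ef^2$, so $G_{\ell+1}\ge-1$. Also $G_{\ell+1}\le f/\theta\le M^{\ell+1}$. Finally, $\theta|G_{\ell+1}|\le f+1$, so $\mathbb Ee^{\theta|G_{\ell+1}|}\le3e<10$. This proves (3).

**Amplifying the noise.** We claim that $D_\ell(v)\le\kappa$ implies $D_{\ell+1}(v)\ge2D_\ell(v)$.

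Use primes for values at $X'$. Let $\Delta_t$ and $A_t$ be the difference and the average of the two values of $G_\ell$ on block $t$. Put $\bar Y=(Y+Y')/2$. If $\bar Y\ge10$, then $|f-f'|\ge|Y-Y'|/2$.

Exchanging $X$ and $X'$ within block $t$ preserves their joint law and $\bar Y$, and reverses the sign of $\Delta_t$. The cross terms therefore vanish, and
$$\mathbb E(f-f')^2\ge\frac1{4M}\sum_t\mathbb E\big[\Delta_t^2\mathbf 1\{\bar Y\ge10\}\big]
\ge\frac{D_\ell(v)}4\,\mathbb P\Big[\frac{-1+\sum_{t\ge2}A_t}{\sqrt M}\ge10\Big].$$
The last step uses $A_t\ge-1$ and independence of the blocks.

Replacing each $A_t$ by $G_\ell(X^t)$ changes the normalized sum by a variable with second moment at most $\kappa/4$. By Chebyshev and Berry–Esseen, the last probability is at least $p_0/2$ once $\kappa$ is small and $M$ is large, uniformly in $\ell$ and $v$. Thus
$$D_{\ell+1}(v)\ge\frac{p_0}{16s^2}D_\ell(v)\ge2D_\ell(v).$$

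The Fourier expansion $D_\ell(v)=2\sum_S\widehat G_\ell(S)^2(1-(1-2v)^{|S|})$ shows that each $D_\ell$ is continuous and increasing, with $D_\ell(0)=0$. If $D_\ell(v)>\kappa$, apply the claim at a point $v'<v$ with $D_\ell(v')=\kappa$ to get $D_{\ell+1}(v)\ge2\kappa$. Since $D_0(v)=4v$, induction completes the proof. ∎

*Proof of Lemma 1.* Let $b>0$ be a small constant and let $w=C_1\ell$, where $C_1$ is a large integer constant. Let $\Sigma$ be the sum of $w$ copies of $G_\ell$ on disjoint blocks. Put
$$d=wM^\ell,\qquad g=(\Sigma-bw)_+/d.$$
Then $g$ is increasing and supermodular, with values in $[0,1]$.

By (3), the function $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda G_\ell}$ has a bounded third derivative on a fixed neighborhood of zero, uniformly in $\ell$. Thus $\Lambda(\lambda)=\lambda^2/2+O(|\lambda|^3)$. Chernoff's bound with parameter $b$ gives
$$p\le\exp\big(-w(b^2/2-O(b^3))\big).$$

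For $v\ge2^{-\ell}$, the average $(G_\ell(X)+G_\ell(X'))/2$ has variance at most $1-\kappa/4$. By convexity it obeys the exponential moment bound in (3). If $g(X)$ and $g(X')$ are both positive, the sum of the $w$ averages exceeds $bw$. Therefore
$$\tau\le\exp\big(-w(b^2/2+\kappa b^2/8-O(b^3))\big).$$

For a lower bound on $\sigma$, tilt each summand by the value $\lambda=b+O(b^2)$ for which $\Lambda'(\lambda)=b+2b^2$. For large $w$, Chebyshev's inequality places $\Sigma/w$ in $[b+b^2,b+3b^2]$ with tilted probability at least $1/2$. Undoing the tilt gives
$$\mathbb P[\Sigma\ge bw+1]\ge\tfrac12e^{w(\Lambda(\lambda)-\lambda(b+3b^2))}=\tfrac12\exp\big(-w(b^2/2+O(b^3))\big).$$
Also $\sigma^2\ge d^{-2}\,\mathbb P[g=0]\,\mathbb P[g\ge1/d]$, and $\mathbb P[g=0]\ge1/2$ for large $w$. Combining these estimates,
$$\frac{\sigma^6}{p^2\tau}\ge\frac1{64d^6}\exp\big(w(\kappa b^2/8-O(b^3))\big).$$

Fix $b$ so that the coefficient of $w$ is at least $\kappa b^2/16$. Then fix $C_1$ so that the right side is at least $d^4$ for all large $\ell$. Since $w=O(\log d)$, the lower bound on $\sigma^2$ also gives $\sigma\ge d^{-C}$. ∎

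### B.2 Proof of Lemma 2

Choose the least $\ell$ with $2^{-\ell}\le\delta/2$, and take $g,d,\sigma,p,\tau$ from Lemma 1. Asymptotic notation refers to $\delta\to0$. Note that $1/d\le\delta$ and $\sigma^2\le p$, and hence $\tau\le\sigma^2/d^4$.

**The construction.** Set
$$T=\lceil d^4\sigma^{-6}\rceil,\qquad N=(Td)^3,\qquad m=\Big\lfloor\frac{N\sigma^2}{d^3p^2T}\Big\rfloor,\qquad a=\frac1{\sigma\sqrt T}.$$
Then $N=d^{O(1)}=\delta^{-O(1)}$, $d\le m\le N$, and $a\le\sigma^2/d^2$.

Let $I=(I_{e,t,i})$ be an $m\times T\times d$ array with entries in $\{1,\dots,N\}$. For $x\in\{0,1\}^N$, define
$$H_e(x)=a\sum_{t=1}^T\big(g(x_{I_{e,t,1}},\dots,x_{I_{e,t,d}})-\bar g\big),\qquad F_I(x)=\sum_{e=1}^m(H_e(x))_+,$$
where $\bar g$ is the uniform mean of $g$. Selecting coordinates, even with repetitions, preserves unions and intersections. So $F_I$ is increasing and supermodular for every $I$. Also $0\le F_I\le maT\le N$.

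Draw $(I,X)$ from the *planted law*
$$\mathbb P^*(I,x)\propto e^{F_I(x)}.$$
Given $I$, the vector $X$ has law $\pi_I\propto e^{F_I}$. The marginal of $I$ has density at most $e^N$ with respect to the uniform law. We show that, with planted probability $1-o(1)$, the function $F_0=F_I$ has all three properties.

**Bounding the marginal gains.** Changing one entry of $I$ changes $F_I(x)$ by at most $a$. Given $X$ and all other entries, an entry therefore takes any specified value with probability at most $e^a/N\le2/N$.

The number of occurrences of an element $j$ is thus dominated by a binomial variable with mean $2mTd/N\le2/(d^2\sigma^2)$. Since $1/(ad)\ge d/\sigma^2$, Chernoff's bound shows that this number exceeds $1/(ad)$ with probability at most $2^{-d}$. Each occurrence contributes at most $a$ to the marginal gain. A union bound over $j$ shows that all gains are at most $1/d$ with probability $1-o(1)$. This proves property 1.

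Similarly, the $Td$ indices of a given $H_e$ include a repetition with probability at most $(Td)^2/N=o(1)$. By Markov's inequality, with probability $1-o(1)$ only $o(m)$ statistics have repeated indices.

**The test.** Let $\varphi$ be the density proportional to $\exp(t_+-t^2/2)$, and let $\chi(\omega)=\int\cos(\omega t)\varphi(t)\,dt$. The even part of $\varphi$ is proportional to $(1+e^{|t|})e^{-t^2/2}$, which is not differentiable at zero. Its Fourier transform $\chi$ therefore cannot have Gaussian decay.

Fix $\omega\ge1$ with $|\chi(\omega)|\ge12e^{-\omega^2/8}$, and put $\beta=|\chi(\omega)|/4$. Both are absolute constants. Define
$$y(x)=\frac{2|x|}N-1,\qquad \Psi(x)=\frac{\operatorname{sign}\chi(\omega)}m\sum_{e=1}^m\cos(\omega H_e(x)),$$
$$\mathcal A=\{x:|y(x)|\le d^{-2},\ \Psi(x)\ge2\beta\}.$$

**The target passes the test.** Fix $x$, write $y=y(x)$, and put $z=dp\sqrt T\,|y|/\sigma$. For uniform $I$, the $H_e(x)$ are independent copies of a variable $H$ built from independent bits of mean $(1+y)/2$.

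As a function of $y$, the mean of $g$ has derivative at most $dp$ in absolute value at zero. Its second derivative is at most $d^2$ in absolute value everywhere. By coupling the bits, the variance of $g$ differs from $\sigma^2$ by at most $2d|y|$. Using $p\ge\sigma^2$ and $\sqrt T\ge d^2\sigma^{-3}$, we get $d|y|\le z\sigma^2/d^2$, and hence
$$|\mathbb EH|\le\frac{\sqrt T}\sigma(dp|y|+d^2y^2)\le z+z^2,\qquad |\operatorname{Var}H-1|\le z. \tag{4}$$
The centered summands of $H$ are bounded by $a$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives
$$\ln\mathbb Ee^{\lambda H}\le\lambda(z+z^2)+\lambda^2(1+z),\qquad0\le\lambda\le2. \tag{5}$$
In particular, $\zeta(y):=\mathbb Ee^{H_+}$ lies in $[1,e^{3+2z^2}]$.

The planted probability of $x$ is proportional to $\zeta(y(x))^m$. Since $Ny^2\ge dmz^2$, Hoeffding's inequality yields
$$\mathbb P^*[y(X)=y]\le e^{-Ny^2/2}\zeta(y)^m\le\exp\big(m(3+2z^2-dz^2/2)\big).$$
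Thus $z\le4/\sqrt d$, except with probability at most $(N+1)e^{-m}$.

For such $x$ we have $|y|\le d^{-2}$. By (4), $a\to0$ and Berry–Esseen, $H$ converges to a standard normal, uniformly over these $x$. By (5), the variables $e^{H_+}$ are uniformly integrable. The law of $H$ reweighted by $e^{H_+}$ therefore converges weakly to $\varphi$, again uniformly.

Under $\mathbb P^*$, given $X=x$, the $H_e(x)$ are independent with exactly this reweighted law. So $\Psi(X)$ has conditional mean $4\beta+o(1)$. Hoeffding's inequality gives $\mathbb P^*[X\notin\mathcal A]\le e^{-\Omega(m)}$. By Markov's inequality, $\pi_I(\mathcal A)\ge1-d^{-2}$ with planted probability $1-o(1)$. This proves property 2.

**Products cannot suppress many variances.** For a product distribution $\mu$, let $V_{e,t}(\mu)$ be the variance of $g$ on independent bits with means $\mu_{I_{e,t,1}},\dots,\mu_{I_{e,t,d}}$. Put
$$W_e(\mu)=a^2\sum_{t=1}^TV_{e,t}(\mu).$$
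Call $\mu$ *admissible* if its marginals are multiples of $N^{-2}$, $|\mathbb E_\mu y|\le3d^{-2}$, and $v(\mu)\ge2^{-\ell}$.

Fix an admissible $\mu$, write $v=v(\mu)$, and let $I$ be uniform. Choose a uniform index $j$, then two independent bits of mean $\mu_j$. The outcomes $01$ and $10$ each have probability $v/2$. The other two have probabilities $(1-v\pm\mathbb E_\mu y)/2$. Hence $d$ independent repetitions have density $1+o(1)$, uniformly, with respect to a $v$-noisy pair.

A variance is half the expected squared difference of two independent samples. Moreover, $V_{e,t}$ is at most the probability, given the indices, that $g$ is positive. Therefore
$$\mathbb EV_{e,t}\ge(1-o(1))(\sigma^2-\tau)\ge0.9\,\sigma^2,\qquad \mathbb EV_{e,t}^2\le2\tau.$$

For independent nonnegative $Y_t$ and $u>0$, Maurer (2003) proves
$$\mathbb P\Big[\sum_t(Y_t-\mathbb EY_t)\le-u\Big]\le\exp\Big(-\frac{u^2}{2\sum_t\mathbb EY_t^2}\Big).$$
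It follows that $\mathbb P[W_e<1/2]\le\exp(-T\sigma^4/(25\tau))$. The $W_e$ are independent, and Lemma 1 gives
$$\frac{mT\sigma^4}\tau\ge\frac{N\sigma^6}{2d^3p^2\tau}\ge\frac{Nd}2.$$
So the probability that at least $\beta m/3$ of the $W_e$ are below $1/2$ is at most $2^me^{-\beta Nd/150}$.

There are only $e^{O(N\log d)}$ admissible distributions, and passing to the planted law costs a factor of at most $e^N$. With planted probability $1-o(1)$, therefore, every admissible $\mu$ has $W_e(\mu)\ge1/2$ for all but $\beta m/3$ indices $e$.

**Products fail the test.** Fix an array with all the properties above, and let $\mu$ be any product distribution with $v(\mu)\ge\delta$.

If $|\mathbb E_\mu y|>2d^{-2}$, Chebyshev's inequality gives $\mu(\mathcal A)\le d^4/N\le1/2$.

Otherwise, rounding the marginals produces an admissible distribution and changes each $W_e$ by at most $3d/(\sigma^2N^2)=o(1)$. Hence all but $2\beta m/3$ statistics have distinct indices and $W_e(\mu)\ge0.4$.

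Any $[0,1]$-valued variable $Y$ satisfies $|\mathbb Ee^{isY}|\le\exp(-s^2\operatorname{Var}(Y)/3)$ for $|s|\le1$. This follows by applying $\cos t\le1-t^2/3$ to $s$ times the difference of two independent copies. For each of the statistics just identified, the summands are independent under $\mu$, and $\omega a\le1$. So
$$|\mathbb E_\mu e^{i\omega H_e}|\le e^{-\omega^2W_e(\mu)/3}\le e^{-\omega^2/8}\le\beta/3.$$
Thus $\mathbb E_\mu\Psi\le\beta$. Markov's inequality for $1+\Psi\ge0$ gives
$$\mu(\mathcal A)\le\frac{1+\beta}{1+2\beta}\le1-\frac\beta2.$$
This proves property 3 with $c_0=\beta/2$. ∎

### B.3 Proof of Theorem 1

Apply Lemma 2 with $\delta=\epsilon^2$. For large enough $C$ we have $N\le\delta n$. Let $F$ be the sum of copies of $F_0$ on $K=\lfloor n/N\rfloor$ disjoint blocks. It has the required order and marginal gains, and $\pi(S)\le2^{-n}e^{\delta n}$ for every $S$.

Let $\mathcal T$ be the family of sets that fall outside $\mathcal A$ in at most $2\delta^2K$ blocks. Chernoff's bound gives $\pi(\mathcal T^c)\le e^{-\delta^2K/3}$.

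Consider a component $\mu$ of $q$. Suppose first that it has spread at least $\delta$ on at least $\delta K$ blocks. The blocks are independent under $\mu$, and the expected number outside $\mathcal A$ is at least $c_0\delta K\ge4\delta^2K$. Hence $\mu(\mathcal T)\le e^{-\delta^2K/2}$.

Otherwise,
$$\sum_j\min(\mu_j,1-\mu_j)\le\sum_j2\mu_j(1-\mu_j)\le2\delta n.$$
Then $\mu$ puts mass at most $e^{-2\delta n/3}$ outside the Hamming ball of radius $4\delta n$ around its mode.

For small $\epsilon$, the union of the balls from this second case has $\pi$-mass at most
$$2^{(1-\epsilon)n}\,2^{h(4\delta)n}\,2^{-n}e^{\delta n}\le e^{-\delta n}.$$
Remove these balls from $\mathcal T$ to obtain $\mathcal S$. Then
$$1-d_{\rm TV}(\pi,q)\le\pi(\mathcal S^c)+q(\mathcal S)\le3e^{-\delta^2K/3}.$$
Since $K\ge n/(2N)$ and $N\le\epsilon^{-O(1)}$, the right side is at most $\exp(-\epsilon^Cn)$ for a suitable $C$ and all $n\ge\epsilon^{-C}$. ∎

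### B.4 Proof of Theorem 2

Split $V$ into $V_1$ and $V_2$, where $n_2=|V_2|$ is odd and $\epsilon n/4\le n_2\le\epsilon n/2$. Let $F_1$ be the function on $V_1$ constructed in Theorem 1 with parameter $\epsilon/2$. Define
$$F^\circ(S)=\ln\big(3^{|S\cap V_2|}+3^{|V_2\setminus S|}\big),\qquad F(S)=F^\circ(S)+F_1(S\cap V_1).$$
The function $F^\circ$ is convex in $|S\cap V_2|$, and so is supermodular. Its distribution is an equal mixture of two products, with marginals $3/4$ and $1/4$ respectively on $V_2$, and $1/2$ on $V_1$. This proves part 1. Below, constants may depend on $\epsilon$.

**Bounding the third eigenvalue.** In the same way, $\pi=(\pi^++\pi^-)/2$. Each $\pi^\pm$ is a product of strictly positive block distributions taken from a finite list that depends only on $\epsilon$. The Gibbs Dirichlet form for a distribution $\nu$ is
$$\mathcal E_\nu(f)=\frac1n\sum_{\{S,R\}:\,|S\triangle R|=1}\frac{\nu(S)\nu(R)}{\nu(S)+\nu(R)}\,(f(S)-f(R))^2.$$
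Tensorization of variance gives $\mathcal E_{\pi^\pm}(f)\ge(c/n)\operatorname{Var}_{\pi^\pm}f$. The form is concave in $\nu$. Hence $\mathcal E_\pi(f)\ge(c/n)\mathbb E_\pi f^2$ whenever $\mathbb E_{\pi^+}f=\mathbb E_{\pi^-}f=0$. These are two linear constraints, so the Courant–Fischer theorem proves part 2.

**Bounding the flow.** Let $\Omega_0=\{S:|S\cap V_2|<n_2/2\}$, which has probability $1/2$. The stationary Gibbs flow out of $\Omega_0$ is at most the probability that $|S\cap V_2|=(n_2-1)/2$. By Hoeffding's inequality, this is $e^{-\Omega(n)}$.

The marginal of $q$ on $V_1$ is a mixture of size at most $2^{(1-\epsilon)n}\le2^{(1-\epsilon/2)|V_1|}$. Theorem 1 gives a family $\mathcal S$ with $q(\mathcal S)+\pi(\mathcal S^c)\le e^{-\Omega(n)}$. In (1), use the first term of the minimum when $R\in\mathcal S$ and the second otherwise. This yields
$$\sum_{S\ne R}\pi(S)P^{\rm M}(S,R)\le q(\mathcal S)+\pi(\mathcal S^c)\le e^{-\Omega(n)}.$$
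Part 3 now follows from (2). ∎

## C Upper Bounds

### C.1 Proof of Lemma 3

**Lemma C1.** *Let $\nu$ be log-supermodular on $2^U$, with all marginals in $[1/4,3/4]$, and let $\nu_s(S)\propto\nu(S)e^{s|S|}$. Let $X\sim\nu$, and independently let $B$ contain each element independently with probability $\gamma\le1/2$. For every increasing $f$,*
$$\mathbb Ef(X\cup B)\le\mathbb E_{\nu_{8\gamma}}f,\qquad \mathbb Ef(X\setminus B)\ge\mathbb E_{\nu_{-8\gamma}}f.$$

*Proof.* For $s\ge0$, the FKG inequality shows that the marginals $p_j$ of $\nu_s$ are at least $1/4$. Applied to $f(S\cup\{j\})$ and the indicator of $j\in S$, it also gives
$$\mathbb E_{\nu_s}[f\mid j\in S]\ge\mathbb E_{\nu_s}[f(S\cup\{j\})\mid j\notin S].$$
Therefore
$$\operatorname{Cov}_{\nu_s}(f,\mathbf 1\{j\in S\})\ge p_j\,\mathbb E_{\nu_s}[f(S\cup\{j\})-f(S)].$$
Write $\mathcal Lf(S)=\sum_j(f(S\cup\{j\})-f(S))$. Summing over $j$ gives $\frac d{ds}\mathbb E_{\nu_s}f\ge\frac14\mathbb E_{\nu_s}\mathcal Lf$.

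The operator $e^{t\mathcal L}$ adds each element independently with probability $1-e^{-t}$, and preserves monotonicity. Hence
$$s\longmapsto\mathbb E_{\nu_s}\big[e^{(8\gamma-s)\mathcal L/4}f\big]$$
is increasing on $[0,8\gamma]$. Comparing its endpoints and using $1-e^{-2\gamma}\ge\gamma$ proves the first inequality. Taking complements proves the second. ∎

*Proof of Lemma 3.* Run Algorithm 1 on $X\sim\pi$. Let $\mathcal C$ be the returned face, $L$ its free set, and $J$ the total number of elements revealed by BALANCE.

Property 2 always holds. Step 4 bounds the variation of $Q_j$, and step 5 places its conditional mean on the face in $[1/4,3/4]$.

**Step 4 reveals few elements.** Let $\mathcal F$ consist of the signs and the values revealed by the end of step 2. Let $\nu$ be the law of $X\cap U$ given $\mathcal F$, and put $\psi(t)=\ln\mathbb E_\nu e^{t|S|}$.

The variable $Y=\sum_{j\in X}\xi_j$ differs from $|X\cap U|$ by an $\mathcal F$-measurable quantity. Since the signs are independent of $X$, we have $\mathbb Ee^{tY}\le e^{t^2n/2}$. Jensen's inequality gives
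$$\mathbb E[\psi(t)+\psi(-t)]=\mathbb E\ln\mathbb E[e^{tY}\mid\mathcal F]+\mathbb E\ln\mathbb E[e^{-tY}\mid\mathcal F]\le t^2n. \tag{6}$$

For $j\in U$, put $O_j=Q_j(X\cup B)-Q_j(X\setminus B)\ge0$, and let $s=8\gamma$. The conditional probability of $j$ given the other coordinates is at least $Q_j$ under $\nu_s$, and at most $Q_j$ under $\nu_{-s}$. Lemma C1 therefore gives
$$\sum_{j\in U}\mathbb E[O_j\mid\mathcal F]\le\psi'(s)-\psi'(-s)\le\frac{\psi(2s)+\psi(-2s)}s.$$
The last inequality uses convexity of $\psi$ and $\psi(s)+\psi(-s)\ge0$.

The variable $O_j$ does not depend on the coin of $j$. By (6),
$$\mathbb E\sum_{j\in B}O_j\le\gamma\cdot4sn=32\gamma^2n.$$
Thus step 4 reveals more than $\gamma n/8$ elements with probability at most $256\gamma/\delta=\eta$.

**Counting the remaining elements.** By Chebyshev's inequality, except with probability $9/n+144/(\gamma n)\le\eta$, at least $n/3$ signs are positive and $\big||B|-\gamma|U|\big|\le\gamma n/12$. In that case $|B|\le2\gamma n$, and $|B|$ plus the number revealed in step 2 is at least $\gamma n/4$. With probability at least $1-2\eta$, therefore,
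$$|L|\le2\gamma n,\qquad J+|L|\ge\gamma n/8. \tag{7}$$

**Bounding the probability of the face.** At each reveal, let $P$ be the conditional probability of the observed value. If the current marginal is $u$, then $(2P)^{-1/2}$ has conditional mean
$$\frac{\sqrt u+\sqrt{1-u}}{\sqrt2}\le1.$$
Within BALANCE, this mean is at most $(1+\sqrt3)/\sqrt8<2^{-1/22}$.

The product of the $P$'s over all $n-|L|$ reveals is $\pi(\mathcal C)$. Multiplying the conditional estimates gives
$$\mathbb E\Big[\big(2^{n-|L|}\pi(\mathcal C)\big)^{-1/2}\,2^{J/22}\Big]\le1.$$
By Markov's inequality, $\pi(\mathcal C)\ge\eta^22^{-n+|L|+J/11}$ except with probability $\eta$. Together with (7), this shows that with probability at least $1-3\eta$,
$$|L|\le2\gamma n,\qquad \pi(\mathcal C)\ge\eta^2\,2^{-n+|L|/2+\gamma n/88}. \tag{8}$$

Fix signs and coins for which (8) has probability at least $1-3\eta$, and keep the leaves that satisfy it. They have property 1. They are disjoint, so summing the second inequality in (8) proves property 3. ∎

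### C.2 Proof of Theorem 3

We construct mixtures with error at most $4\eta$; rescaling $\eta$ gives the statement. If the hypotheses of Lemma 3 fail for a choice of $\delta$ below, then $n$, or respectively $n/k$, is bounded in terms of $\eta$. In that case $2^n$ point masses suffice.

Conditioning $\pi$ on the union of the faces from Lemma 3 costs at most $3\eta$. It remains to approximate $\pi(\cdot\mid\mathcal C)$ within $\eta$ on each face $\mathcal C=\{A\cup R:R\subseteq L\}$. Let $\mu_{\mathcal C}$ be the product distribution on this face with marginals $Q_j(A)$ for $j\in L$.

**General models.** Take $\delta=(\eta/n)^{1/3}$. Under $\pi(\cdot\mid\mathcal C)$, the probability of $j$ given the earlier coordinates is an average of values of $Q_j$ on the face. It is therefore within $\delta$ of $Q_j(A)\in[1/8,7/8]$.

The divergence between Bernoulli laws with means $u$ and $u'$ is at most $(u-u')^2/(u'(1-u'))$. The chain rule gives
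$$\mathrm{KL}\big(\pi(\cdot\mid\mathcal C)\,\|\,\mu_{\mathcal C}\big)\le10|L|\delta^2\le20\gamma n\delta^2\le\eta^2.$$
By Pinsker's inequality, one component per face suffices. There are at most $\eta^{-2}2^{n-\gamma n/88}$ faces, and $\gamma n=\eta^{4/3}n^{2/3}/256$. This proves the first bound.

**Models of order $k$.** Take $\delta=\eta/(200k)$. Write $F=\sum_eF_e$, where each $F_e$ is supermodular and depends on at most $k$ elements. On a face, define
$$E_e(R)=F_e(A\cup R)-F_e(A)-\sum_{j\in R}F_e(j\mid A).$$
This function is nonnegative and depends only on the elements on which $F_e$ depends.

The log-odds function is 10-Lipschitz on $[1/8,7/8]$. Thus $F(j\mid\cdot)$ varies by at most $10\delta$ on the face for each $j\in L$. Telescoping gives $\sum_eE_e(R)\le10\delta|L|$.

Draw $A\cup R$ from $\pi(\cdot\mid\mathcal C)$. Given $R$, mark each $e$ independently with probability $1-\exp(-E_e(R))$. Let $D$ be the set of elements of $L$ on which some marked term depends. Then $\mathbb E|D|\le10k\delta|L|=\eta|L|/20$, so $|D|\le|L|/20$ except with probability $\eta$.

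The joint probability of $R$ and the marks is proportional to
$$\exp\Big(\sum_{j\in R}F(j\mid A)\Big)\prod_{e\text{ marked}}\big(\exp(E_e(R))-1\big).$$
Given the marks and $R\cap D$, the coordinates in $L\setminus D$ are therefore independent with marginals $Q_j(A)$. This product distribution is determined by the pair $(D,R\cap D)$. The number of such pairs with $|D|\le|L|/20$ is at most
$$2^{(h(1/20)+1/20)|L|}\le2^{|L|/2}.$$
Discarding the other pairs and renormalizing costs at most $\eta$. By property 3 of Lemma 3, the total number of components is at most $\eta^{-2}2^{n-\gamma n/88}$, where now $\gamma=\eta^2/(51200k)$. This proves the second bound. ∎
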